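# Patch-matching gradient descent for estimating Lempel–Ziv compressible parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameter $\theta^*\in\mathbb R^p$ whose Lempel–Ziv parse has $s$ phrases can be learned by exhaustive search from about $s\log p$ random linear observations. The theory of universal compressed sensing leaves open how many observations a polynomial-time estimator needs. We give an algorithm, based on matching patches of noisy gradients at successively shorter lengths, that needs $\sqrt{sp}$ observations and has squared error $\sqrt{sp}/n$, up to logarithmic factors. It applies to smooth and strongly convex risks, including regression with an unknown design covariance. To our knowledge, no polynomial-time estimator was previously known to be consistent over this class from $o(p)$ random observations. We also prove, under the tensor PCA conjecture, that the rate $\sqrt{sp}/n$ cannot be improved by any power of $p$, even for standard Gaussian design. Both results extend to Gaussian denoising.

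## 1. Introduction

Many high-dimensional parameters are simple because they repeat themselves. One example is a linear model with an unknown pattern of weight sharing, in which a few unknown filters are placed at unknown positions. Others are piecewise periodic signals and the tables of values of small ordered decision diagrams. General-purpose compressors exploit such repetition without being told its form (Ziv and Lempel, 1977). Universal compressed sensing asks for an estimator with the same ability (Jalali et al., 2014; Zhu et al., 2015; Jalali and Poor, 2017).

Our setting is as follows. We observe i.i.d. samples $Z_1,\dots,Z_n$ and wish to estimate
$$\theta^*=\arg\min_{\theta\in\mathbb R^p}F(\theta),\qquad F(\theta)=\mathbb E\,\mathcal L(\theta;Z_1).$$
The main example is the linear model $y_i=x_i^\top\theta^*+e_i$ with squared loss, noise level $\sigma$, and a random design that the statistician does not control.

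The *Lempel–Ziv complexity* $z(\theta)$ is the least number of consecutive phrases into which $(\theta_1,\dots,\theta_p)$ can be cut, where each phrase is either a single real number or a copy of a stretch that starts earlier. A copy may overlap its source. The vectors with $z(\theta)\le s$ form a union of $p^{O(s)}$ subspaces of dimension at most $s$. Least squares over this union therefore has squared error of order $\sigma^2(s\log p)/n$, but it requires a search over all parses.

We determine the corresponding rate for polynomial-time estimators. Once $n\ge C\sqrt{sp}\log^{12}(np)$, our algorithm satisfies with high probability
$$\|\widehat\theta-\theta^*\|^2\le C\sigma^2\,\frac{\sqrt{sp}}{n}\,\log^{12}(np),\tag{1}$$
up to a polynomially small optimization error. Conversely, an estimator that improved (1) by a power of $p$ would solve tensor PCA below its conjectured computational threshold. Under that conjecture, the efficient sample complexity is the geometric mean of the compressed and uncompressed lengths.

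A natural approach is to denoise the gradient by averaging patches that look alike. One round of averaging is not enough, for the following reason. When $n\approx\sqrt{sp}$, each coordinate of the gradient has signal-to-noise ratio about $\sqrt{s/p}$. Two patches can then be compared only if they have length about $p/s$, and patches this long may recur only a few times. The number of copies needed to remove the noise is guaranteed only at the much shorter length $\sqrt{p/s}$.

Our algorithm passes through all dyadic lengths between these two. At each length it solves linear programs over fractional matchings of patches, and uses the solutions to project the gradient onto a subspace. The projection removes enough noise to allow comparisons at half the length.

Since $\log p$ projections are composed, we cannot afford to lose a constant fraction of the signal in each one. We avoid this by making each subspace larger than the true one by a factor that depends on $\log p$ and on the condition number. Oversized projections were used to handle arbitrary condition numbers by Jain et al. (2014) for sparse vectors and by Xu et al. (2020) for gradient-sparse vectors. Our main technical step, Lemma 3.5, shows that such projections can be found and composed even though the signal is far below the noise in a typical coordinate.

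### 1.1. Related literature

**Universal estimation.** Donoho (2002) proposed denoising by minimizing Kolmogorov complexity, and Jalali et al. (2014) analyzed this principle for Gaussian measurements. Computable versions minimize an empirical entropy (Zhu et al., 2015; Jalali and Poor, 2017) or search the codebook of a compressor (Jalali and Maleki, 2016). They rely on exhaustive search or on Markov chains without polynomial mixing bounds. Projected gradient methods are efficient when a nearest-codeword routine is supplied (Beygi et al., 2019) or the source law is known (Jalali and Maleki, 2018). Neither is available for our class.

**Patch-based methods.** Non-local means (Buades et al., 2005) averages similar patches, and related denoisers perform well inside iterative reconstruction (Metzler et al., 2016). Risk bounds such as those of Arias-Castro et al. (2012) concern piecewise smooth images, rather than arbitrary repetitive signals.

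**Special cases.** Piecewise constant vectors with $s$ pieces have $z(\theta)\le2s$. For them, the rate $(s/n)\log(1+p/s)$ is achievable in polynomial time (Xu et al., 2020). Flattened rank-one sign tensors also have small complexity. For even order they can be recovered from about $\sqrt p$ observations (Mu et al., 2014), and there is low-degree evidence that this many are needed (Diakonikolas et al., 2023; Luo and Zhang, 2024). Tensor methods use the fact that the copies lie on a known grid.

**Our contributions.** For the full class with random design, the results known to us place the efficient sample complexity between $\max(s,\sqrt p)$ and $p$. We move both ends to $\sqrt{sp}$. The upper bound assumes nothing about the positions or lengths of the copies, or about separation between distinct patches, and it allows approximate repetition. The lower bound is an average-case reduction, so it applies to all polynomial-time estimators.

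## 2. Patch-matching gradient descent algorithm

Each iteration of our algorithm, patch-GD, has two steps:

1. A *sieve* builds a low-rank linear map that retains the repetitive part of the gradient.
2. An *update* moves along the sieved gradient, and also moves patches of the current iterate toward one another.

The inputs are a complexity bound $s\in[1,p]$, convexity and smoothness constants $\alpha\le L$, a starting point $\theta^0$, and an iteration count $T$. We assume $p\ge3$ and set
$$\kappa=\frac L\alpha,\qquad b=\lceil\sqrt{p/s}\rceil,\qquad J=\max(1,\lceil\log_2b\rceil),\qquad \ell_j=2^{J-j}b,\qquad R=\lceil32\kappa J^2\rceil.$$
We write $\|\cdot\|$ for the Euclidean norm and $\Pi_U$ for the orthogonal projection onto $U$. Coordinates are indexed modulo $p$.

### 2.1. Matching polytopes

The *$k$-window* of $\theta$ at $i$ is $(\theta_i,\dots,\theta_{i+k-1})$. Let $d_k(\theta)$ be the number of distinct $k$-windows, and define the *substring complexity*
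$$\operatorname{sc}(\theta)=\max_{k\ge1}d_k(\theta)/k.$$
This is a cyclic version of a measure studied by Raskhodnikova et al. (2013) and Kociumaka et al. (2023). Our upper bounds need only $\operatorname{sc}(\theta)\le s$. The following known inequality shows that this is weaker than $z(\theta)\le s$.

**Lemma 2.1.** *For every $\theta\in\mathbb R^p$, $\operatorname{sc}(\theta)\le z(\theta)$.*

For a $p\times p$ matrix $A$, let $\operatorname{TV}(A)=\sum_{i,i'}|A_{i+1,i'+1}-A_{i,i'}|$ be its total variation along diagonals. Define the polytope
$$\mathcal A_\ell=\Big\{A=A^\top:\ 0\le A_{ii'}\le A_{ii},\ \ A\mathbf 1=\mathbf 1,\ \ \operatorname{tr}A\le2s\ell,\ \ \operatorname{TV}(A)\le\frac{4p\log p}{\ell}\Big\}.$$
It is nonempty because it contains $\mathbf 1\mathbf 1^\top/p$. Without the last constraint, it is the usual linear relaxation of clustering the coordinates into at most $2s\ell$ groups (Awasthi et al., 2015). The last constraint forces coordinates to be matched in long runs.

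Given $\bar\theta$, let $P_k$ be the orthogonal projection that averages over positions at which $\bar\theta$ has the same $k$-window. Then $P_k\bar\theta=\bar\theta$, and $P_k\preceq P_{k'}$ whenever $k\le k'$.

**Lemma 2.2.** *If $\operatorname{sc}(\bar\theta)\le s$, then for every integer $\ell\ge1$ there is $k\in[\ell,2\ell)$ with $P_k\in\mathcal A_\ell$.*

### 2.2. Sieve and update

Split the sample into $Q=T(2JR+1)$ batches of size $m=\lfloor n/Q\rfloor$. A *fresh gradient* at the current iterate $\theta$ is the vector $\widehat g=-\frac1m\sum_i\nabla\mathcal L(\theta;Z_i)$, computed on an unused batch.

**Sieve.** Set $W_0=I$. For each level $j=1,\dots,J$:

1. Set $U_1=\{0\}$.
2. For each round $q=1,\dots,R$:
   - Put $V_q=(I-\Pi_{U_q})W_{j-1}$ and draw two fresh gradients $\widehat g,\widehat g'$.
   - Let $A_q$ maximize $\langle V_q\widehat g,\,AV_q\widehat g'\rangle$ over $A\in\mathcal A_{\ell_j}$, and let $\mu_q$ be the maximum value.
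   - Let $U_q'$ be the span of the eigenvectors of $A_q$ with eigenvalue greater than $1/R$. Set $U_{q+1}=U_q+U_q'$.
3. Choose the round $q$ with the smallest $\mu_q$, and set $W_j=\Pi_{U_q}W_{j-1}$.

The output is $W=W_J$.

**Update.** Draw one more fresh gradient $\widehat g$, and compute
$$\widehat A\in\arg\max_{A\in\mathcal A_b}\Big\{\langle\widehat g,(A-I)\theta\rangle-\frac\alpha4\langle\theta,(I-A)\theta\rangle\Big\}.\tag{2}$$
The next iterate is
$$\theta^+=\theta+\frac1{16\kappa}\Big(\frac2\alpha W^\top W\widehat g+(\widehat A-I)\theta\Big).\tag{3}$$
The estimate $\widehat\theta$ is the iterate after $T$ updates.

### 2.3. Total complexity

Each sample is used in at most one gradient evaluation. The algorithm also solves $T(JR+1)$ linear programs, each with $O(p^2)$ variables and constraints, and performs $O(TJR)$ products and eigendecompositions of $p\times p$ matrices. In the examples below, $TJR=O(\kappa^2\log^4(np))$. We follow the usual convention of counting these operations, and Gaussian sampling, as exact and polynomial-time.

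## 3. Main theorems

The upper bound requires control of the gradient noise in only one fixed direction at a time.

**Definition 3.1.** The batches satisfy a *directional noise bound* $(\tau_0,\tau_1,\delta)$ if, for all fixed $\theta,u\in\mathbb R^p$, a fresh gradient at $\theta$ obeys
$$\mathbb P\big[\,|\langle u,\widehat g+\nabla F(\theta)\rangle|>\tau(\theta)\|u\|\,\big]\le\delta,\qquad\tau(\theta)^2=\tau_0^2+\tau_1^2\|\theta-\theta^*\|^2.$$

Write $\mathcal E(\theta)=F(\theta)-F(\theta^*)$ for the excess risk, and put $\Gamma=R^3\sqrt{sp}\,\log p$.

**Theorem 3.2.** *Suppose that $F$ is $\alpha$-strongly convex and $L$-smooth, and that the batches satisfy a directional noise bound with $40\,\Gamma\tau_1^2\le\alpha^2$. Let $\theta^0$ be independent of the batches. Then with probability at least $1-Qp^3\delta$,*
$$\mathcal E(\widehat\theta)\le e^{-T/(32\kappa)}\,\mathcal E(\theta^0)+2\inf_{\operatorname{sc}(\bar\theta)\le s}\mathcal E(\bar\theta)+\frac{10\,\Gamma\tau_0^2}{\alpha}.$$

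The lower bound rests on the standard hardness conjecture for the tensor PCA model of Montanari and Richard (2014).

**Conjecture 3.3 (tensor PCA).** Fix an order $K\ge3$ and $c>0$. Let $a$ be uniform on $\{\pm d^{-1/2}\}^d$, and let $\Xi\in(\mathbb R^d)^{\otimes K}$ have i.i.d. standard Gaussian entries. If $\lambda^2=O(d^{K/2-c})$, then no randomized polynomial-time test distinguishes $\lambda a^{\otimes K}+\Xi$ from $\Xi$ with advantage bounded away from zero as $d\to\infty$.

This conjecture is supported by sum-of-squares and low-degree lower bounds (Hopkins et al., 2017; Kunisky et al., 2019), and by a reduction from a hypergraph planted clique problem (Brennan and Bresler, 2020).

**Theorem 3.4.** *Assume Conjecture 3.3. Fix rational numbers $\beta\in(0,1)$ and $\gamma,\varepsilon>0$, and let $s=p^\beta$ and $n=\lceil p^\gamma\rceil$. No randomized polynomial-time estimator achieves either of the following with probability at least $1/2$, for all large $p$ and all $\theta^*$ with $z(\theta^*)\le s$.*

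*(a) In the linear model with independent $x_i\sim N(0,I)$ and $e_i\sim N(0,1)$, and with $\|\theta^*\|\le1$,*
$$\|\widehat\theta-\theta^*\|^2\le\frac1{16}\min\Big(1,\ p^{-\varepsilon}\frac{\sqrt{sp}}n\Big).$$

*(b) Given a single observation $y\sim N(\theta^*,I)$,*
$$\|\widehat\theta-\theta^*\|^2\le p^{-\varepsilon}\sqrt{sp}.$$

In the model of part (a), exhaustive search is consistent for $\gamma>\beta$. Patch-GD is consistent for $\gamma>(1+\beta)/2$, and under the conjecture no polynomial-time estimator is consistent for $\gamma<(1+\beta)/2$.

### 3.1. Proof overview

Consider one iteration, and write
$$g=-\nabla F(\theta),\qquad\tau=\tau(\theta),\qquad\omega^2=\tau^2\sqrt{sp}\,\log p.$$
If $P\in\mathcal A_b$ is an orthogonal projection that fixes $\bar\theta$, then
$$\bar\theta-\theta=P(\bar\theta-\theta)+(P-I)\theta.$$
The second term is a known vector multiplied by a member of $\mathcal A_b$, and the program (2) competes with it directly. To compete with the first term, we need a low-rank map that preserves $Pg$. The sieve provides one.

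**Lemma 3.5.** *The sieve always gives $\|W\|_{\rm op}\le1$ and $\operatorname{rank}W\le4R^3\sqrt{sp}$. Under a directional noise bound, the following holds in all iterations with probability at least $1-Qp^3\delta$. For every $\bar\theta$ with $\operatorname{sc}(\bar\theta)\le s$, there is an orthogonal projection $P\in\mathcal A_b$ such that $P\bar\theta=\bar\theta$ and*
$$\|P(g-Wg)\|^2\le J^2\Big(\frac{4\|g\|^2}R+22R^{3/2}\omega^2\Big).$$

The exponent arises as follows, ignoring logarithms. A member of $\mathcal A_\ell$ is a nonnegative combination of matches between intervals, with total weight $N\approx p/\ell$. If the noise has already been confined to $D$ dimensions, its product term perturbs the linear program by $\tau^2\sqrt{ND}$. The previous level leaves $D\approx s\ell$, so $\sqrt{ND}\approx\sqrt{sp}$ at every level. Within a level we use an energy increment, as in weak regularity (Frieze and Kannan, 1999) and in the boosting of approximate projections (Hegde et al., 2015).

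For the lower bound, we concatenate nearly $s$ sign tensors of high order, each of length roughly $p/s$. Each tensor can hide energy nearly $\sqrt{p/s}$, for a total of nearly $\sqrt{sp}$. The difficulty is to produce an isotropic design: given the response, the covariates must have *reduced* variance in the hidden direction. We create this reduction from a tensor of twice the order.

## 4. Examples

### 4.1. Linear regression

Let $y_i=x_i^\top\theta^*+e_i$ and $\mathcal L(\theta;x,y)=\frac12(y-x^\top\theta)^2$. Assume that
$$\alpha I\preceq\mathbb E[x_ix_i^\top]\preceq LI,\qquad\sup_{\|u\|=1}\|u^\top x_i\|_{\psi_2}\le K_0\sqrt L,\qquad\mathbb E[e_ix_i]=0,\qquad\|e_i\|_{\psi_2}\le\sigma,\tag{4}$$
where $\|\cdot\|_{\psi_2}$ is the subgaussian norm. The matrix $\mathbb E[x_ix_i^\top]$ need not be known.

**Corollary 4.1.** *Assume (4) and fix $c\ge1$. Take $\theta^0=0$ and $T=\lceil32c\kappa\log(np)\rceil$. There is a constant $C$, depending only on $c$ and $K_0$, such that if $n\ge C\kappa^7\sqrt{sp}\log^{12}(np)$, then with probability at least $1-(np)^{-c}$,*
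$$\|\widehat\theta-\theta^*\|^2\le C\kappa^6\,\frac{\sigma^2}\alpha\,\frac{\sqrt{sp}}n\log^{12}(np)+2\kappa\inf_{\operatorname{sc}(\bar\theta)\le s}\|\bar\theta-\theta^*\|^2+\frac{\kappa\|\theta^*\|^2}{(np)^c}.$$

If $z(\theta^*)\le s$, the middle term vanishes by Lemma 2.1, and we obtain (1).

### 4.2. Denoising

A single Gaussian observation can be split into independent copies of larger variance, which then serve as batches.

**Corollary 4.2.** *Let $y\sim N(\theta^*,\sigma^2I)$ with $\sigma$ known, and fix $c\ge1$. A polynomial-time estimator satisfies, with probability at least $1-p^{-c}$,*
$$\|\widehat\theta-\theta^*\|^2\le2\inf_{\operatorname{sc}(\bar\theta)\le s}\|\bar\theta-\theta^*\|^2+C\sigma^2\sqrt{sp}\,\log^{12}p,$$
*where $C$ depends only on $c$.*

## 5. Discussion

Our results identify $\sqrt{sp}$ as the effective dimension of Lempel–Ziv compressible parameters for polynomial-time estimation. The upper bound is unconditional. The lower bound depends on Conjecture 3.3 and concerns noisy observations with random design. It makes no claim about measurement matrices built for the purpose.

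We have not optimized the logarithmic factors. Because of them, our bounds do not address stationary sources of constant entropy rate, for which $s$ is of order $p/\log p$. An extension to images is also open. Our argument decomposes the diagonals of a matching into polynomially many intervals, and this step has no immediate analogue on a two-dimensional grid.

## References

- E. Arias-Castro, J. Salmon, R. Willett (2012). Oracle inequalities and minimax rates for nonlocal means and related adaptive kernel-based methods. *SIAM J. Imaging Sci.*
- P. Awasthi, A. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar, R. Ward (2015). Relax, no need to round: integrality of clustering formulations. *ITCS.*
- S. Beygi, S. Jalali, A. Maleki, U. Mitra (2019). An efficient algorithm for compression-based compressed sensing. *Information and Inference.*
- M. Brennan, G. Bresler (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT.*
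- M. Brennan, G. Bresler, W. Huleihel (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT.*
- A. Buades, B. Coll, J.-M. Morel (2005). A non-local algorithm for image denoising. *CVPR.*
- I. Diakonikolas, D. Kane, Y. Luo, A. Zhang (2023). Statistical and computational limits for tensor-on-tensor association detection. *COLT.*
- D. Donoho (2002). The Kolmogorov sampler. Technical report, Stanford University.
- A. Frieze, R. Kannan (1999). Quick approximation to matrices and applications. *Combinatorica.*
- C. Hegde, P. Indyk, L. Schmidt (2015). Approximation algorithms for model-based compressive sensing. *IEEE Trans. Inf. Theory.*
- S. Hopkins, P. Kothari, A. Potechin, P. Raghavendra, T. Schramm, D. Steurer (2017). The power of sum-of-squares for detecting hidden structures. *FOCS.*
- S. Hopkins, T. Schramm, J. Shi, D. Steurer (2016). Fast spectral algorithms from sum-of-squares proofs. *STOC.*
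- P. Jain, A. Tewari, P. Kar (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS.*
- S. Jalali, A. Maleki (2016). From compression to compressed sensing. *Appl. Comput. Harmon. Anal.*
- S. Jalali, A. Maleki (2018). New approach to Bayesian high-dimensional linear regression. *Information and Inference.*
- S. Jalali, A. Maleki, R. Baraniuk (2014). Minimum complexity pursuit for universal compressed sensing. *IEEE Trans. Inf. Theory.*
- S. Jalali, H. V. Poor (2017). Universal compressed sensing for almost lossless recovery. *IEEE Trans. Inf. Theory.*
- T. Kociumaka, G. Navarro, N. Prezza (2023). Toward a definitive compressibility measure for repetitive sequences. *IEEE Trans. Inf. Theory.*
- D. Kunisky, A. Wein, A. Bandeira (2019). Notes on computational hardness of hypothesis testing. arXiv:1907.11636.
- Y. Luo, A. Zhang (2024). Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap and their interplay. *Ann. Statist.*
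- C. Metzler, A. Maleki, R. Baraniuk (2016). From denoising to compressed sensing. *IEEE Trans. Inf. Theory.*
- A. Montanari, E. Richard (2014). A statistical model for tensor PCA. *NeurIPS.*
- C. Mu, B. Huang, J. Wright, D. Goldfarb (2014). Square deal: lower bounds and improved relaxations for tensor recovery. *ICML.*
- S. Raskhodnikova, D. Ron, R. Rubinfeld, A. Smith (2013). Sublinear algorithms for approximating string compressibility. *Algorithmica.*
- R. Vershynin (2018). *High-Dimensional Probability.* Cambridge University Press.
- S. Xu, Z. Fan, S. Negahban (2020). Tree-projected gradient descent for estimating gradient-sparse parameters on graphs. *COLT.*
- J. Zhu, D. Baron, M. Duarte (2015). Recovery from linear measurements with complexity-matching universal signal estimation. *IEEE Trans. Signal Process.*
- J. Ziv, A. Lempel (1977). A universal algorithm for sequential data compression. *IEEE Trans. Inf. Theory.*

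## Appendix A. Properties of the matching polytopes

**Proof of Lemma 2.1.** For $k>p$ we have $d_k\le p<k$, so let $k\le p$ and fix an optimal parse. We claim that every $k$-window has an occurrence containing the first position of some phrase.

An occurrence that wraps around contains position 1. Otherwise, take the leftmost occurrence. It cannot lie inside a copied phrase, since the source of that phrase would contain an earlier occurrence. So it is a single-entry phrase or it meets two phrases, and the claim holds in both cases. Each position lies in $k$ windows, which gives $d_k\le k\,z(\theta)$. ∎

**Proof of Lemma 2.2.** Let $C_k(i)$ be the set of positions with the same $k$-window as $i$. Row $i$ of $P_k$ is the uniform distribution on $C_k(i)$, and $\operatorname{tr}P_k=d_k\le sk$. Thus every $k<2\ell$ meets all constraints of $\mathcal A_\ell$ except possibly the last.

Put $H_k=\sum_i\log|C_k(i)|\in[0,p\log p]$. The vector $((P_k)_{i+1,i'+1})_{i'}$ is the uniform distribution on $C_k(i+1)-1$. Both this set and $C_k(i)$ contain $C_{k+1}(i)$. For nonempty sets $S'\subseteq S$, the uniform distributions on $S'$ and $S$ are at $\ell_1$ distance
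$$2(1-|S'|/|S|)\le2\log(|S|/|S'|).$$
Comparing both distributions with the uniform one on $C_{k+1}(i)$, and summing over $i$, gives
$$\operatorname{TV}(P_k)\le2\sum_i\log\frac{|C_k(i)|\,|C_k(i+1)|}{|C_{k+1}(i)|^2}=4(H_k-H_{k+1}).$$
The sum of the right side over $k=\ell,\dots,2\ell-1$ is at most $4p\log p$. Hence one of these terms is at most $4p\log p/\ell$. ∎

For a cyclic interval $S$, which may be the whole cycle, and a shift $h$ modulo $p$, let $E_{S,h}$ be the matrix with ones at the entries $(i,i+h)$, $i\in S$, and zeros elsewhere. There are $p(p^2-p+1)\le p^3-p$ such pairs $(S,h)$.

**Lemma A.1.** *Every $A\in\mathcal A_\ell$ has eigenvalues in $[-1,1]$ and satisfies $\|A\|_F^2\le2s\ell$. It can be written as $A=\sum c_{S,h}E_{S,h}$, where*
$$c_{S,h}\ge0,\qquad\sum c_{S,h}\le1+\frac{2p\log p}\ell.$$
*For every $u\in\mathbb R^p$, these coefficients satisfy*
$$\sum c_{S,h}\|E_{S,h}u\|^2=\sum c_{S,h}\|E_{S,h}^\top u\|^2=\|u\|^2.\tag{5}$$

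*Proof.* The eigenvalue bound holds because $A$ is symmetric and stochastic. Also,
$$\|A\|_F^2\le\sum_iA_{ii}\sum_{i'}A_{ii'}=\operatorname{tr}A\le2s\ell.$$

Write the diagonal $f_h(i)=A_{i,i+h}$ as $\int_0^\infty\mathbf 1\{f_h(i)>t\}\,dt$, and split each level set into maximal cyclic intervals. For $t<\min f_h$, the level set is the whole cycle. For larger $t$, the number of intervals is half the number of $i$ for which exactly one of $i,i+1$ lies in the set. The weight used on this diagonal is therefore
$$\min f_h+\tfrac12\sum_i|f_h(i+1)-f_h(i)|.$$
Since $\sum_h\min f_h\le\sum_hA_{1,1+h}=1$, the total weight is at most $1+\operatorname{TV}(A)/2$.

Finally, the two sums in (5) equal $\sum_{i,i'}A_{ii'}u_{i'}^2$ and $\sum_{i,i'}A_{ii'}u_i^2$. Both equal $\|u\|^2$, because the rows and columns of $A$ sum to one. ∎

## Appendix B. Proof of Lemma 3.5

**Scales and ranks.** Put $D_j=2s\ell_j$ and $N_j=6p\log p/\ell_j$. We have $\sqrt{p/s}\le b\le2\sqrt{p/s}$ and $\ell_0\ge b^2$. For $j\ge1$ we also have $b\le\ell_j\le b^2\le4p$, so the total weight in Lemma A.1 is at most $N_j$ on $\mathcal A_{\ell_j}$. These bounds give, for $1\le j\le J$,
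$$D_0\ge p,\qquad D_J\le4\sqrt{sp},\qquad\tau^2N_j\le6\omega^2,\qquad N_jD_{j-1}=24\,sp\log p.\tag{6}$$

At level $j$, we have $\dim U_q'\le R^2\|A_q\|_F^2\le R^2D_j$. Hence $\operatorname{rank}W_j\le R^3D_j$, and this also holds for $j=0$. Each $W_j$ is a product of orthogonal projections, so the first assertion follows. It also follows that each matrix $V=V_q$ at level $j$ satisfies
$$\|V\|_{\rm op}\le1,\qquad\|V\|_F^2\le R^3D_{j-1}.$$

**The good event.** Write each fresh gradient as $g+\xi$. We require $|\langle u,\xi\rangle|\le\tau\|u\|$ for the following directions $u$, with $(S,h)$ ranging over all pairs.

- For the first batch of a round: the rows of $V$, and the vectors $V^\top E_{S,h}Vg$.
- For the second batch of a round: the vectors $V^\top E_{S,h}^\top V\widehat g$, where $\widehat g$ comes from the first batch.
- For the batch used in the update: the rows of $W$, and the vectors $w_{S,h}$ with entries $\mathbf 1\{i\in S\}(\theta_i-\theta_{i+h})$.

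Each batch has at most $p^3$ directions. These directions and the iterate $\theta$ are determined by $\theta^0$ and earlier batches. By conditioning and a union bound, all requirements hold on an event $\mathcal G$ of probability at least $1-Qp^3\delta$. This event does not depend on $\bar\theta$. We work on it for the rest of this appendix and the next.

**Uniform accuracy of the linear program.** Fix a round at level $j$, with gradients $\widehat g=g+\xi$ and $\widehat g'=g+\xi'$, and let $r=Vg$. For each $E=E_{S,h}$,
$$\big|\langle V\widehat g,EV\widehat g'\rangle-\langle r,Er\rangle\big|=\big|\langle V\xi,Er\rangle+\langle V\widehat g,EV\xi'\rangle\big|\le\tau\|Er\|+\tau\|E^\top V\widehat g\|.$$
Sum this with the weights of Lemma A.1, and apply Cauchy–Schwarz and (5). For every $A\in\mathcal A_{\ell_j}$, we get
$$\big|\langle V\widehat g,AV\widehat g'\rangle-\langle r,Ar\rangle\big|\le\tau\sqrt{N_j}\,\big(\|r\|+\|V\widehat g\|\big).$$
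The requirements on the rows of $V$ give $\|V\xi\|\le\tau\|V\|_F$, and we have $\|r\|\le\|g\|$. By (6), the right side is at most
$$2\tau\sqrt{N_j}\,\|g\|+\tau^2\sqrt{R^3N_jD_{j-1}}\le\frac{\|g\|^2}R+6R\omega^2+5R^{3/2}\omega^2\le\zeta,$$
where $\zeta=\|g\|^2/R+11R^{3/2}\omega^2$.

**One level.** Let $r_q=V_qg$. This is the residual of $W_{j-1}g$ after projection onto $U_q$. Since $U_{q+1}$ contains $\Pi_{U_q}W_{j-1}g+\Pi_{U_q'}r_q$,
$$\|r_{q+1}\|^2\le\|r_q\|^2-\|\Pi_{U_q'}r_q\|^2.$$
We also have $A_q\preceq\Pi_{U_q'}+I/R$. Therefore
$$\sum_{q=1}^R\langle r_q,A_qr_q\rangle\le\sum_{q=1}^R\|\Pi_{U_q'}r_q\|^2+\|g\|^2\le2\|g\|^2.$$
It follows that the selected round has $\mu_q\le2\|g\|^2/R+\zeta$. Its residual is $r^{(j)}=W_{j-1}g-W_jg$. Using uniform accuracy once more,
$$\max_{A\in\mathcal A_{\ell_j}}\langle r^{(j)},Ar^{(j)}\rangle\le\frac{2\|g\|^2}R+2\zeta=\frac{4\|g\|^2}R+22R^{3/2}\omega^2.\tag{7}$$

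**Combining the levels.** Given $\bar\theta$, choose $k_j\in[\ell_j,2\ell_j)$ by Lemma 2.2, and let $P=P_{k_J}\in\mathcal A_b$. Since $k_j\ge k_J$, we have $P\preceq P_{k_j}$. Thus $\|Pr^{(j)}\|^2\le\langle r^{(j)},P_{k_j}r^{(j)}\rangle$, which is bounded by (7). The lemma follows from $g-Wg=\sum_{j=1}^Jr^{(j)}$ and the triangle inequality. ∎

## Appendix C. Proof of Theorem 3.2

Fix an iteration and a vector $\bar\theta$ with $\operatorname{sc}(\bar\theta)\le s$, and take $P$ from Lemma 3.5. For $A\in\mathcal A_b$, write
$$\phi(A)=\langle\theta,(I-A)\theta\rangle=\tfrac12\sum_{i,i'}A_{ii'}(\theta_i-\theta_{i'})^2\ge0.$$
Strong convexity gives $F(\theta)-F(\bar\theta)\le\langle g,\bar\theta-\theta\rangle-\frac\alpha2\|\bar\theta-\theta\|^2$. Split $\bar\theta-\theta$ into the orthogonal parts $P(\bar\theta-\theta)$ and $(P-I)\theta$, and maximize over the first part. This yields
$$F(\theta)-F(\bar\theta)\le\frac{\|Pg\|^2}{2\alpha}+\Phi,\qquad\Phi=\langle g,(P-I)\theta\rangle-\frac\alpha2\phi(P).\tag{8}$$
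We compare the two terms with the two directions in (3). Let $\widehat g=g+\xi$ be the gradient used in the update.

**The sieved direction.** Let $v_1=\frac2\alpha W^\top W\widehat g$. Since $\|W\|_{\rm op}\le1$,
$$\langle g,v_1\rangle-\frac\alpha{16}\|v_1\|^2\ge\frac{2\langle Wg,W\widehat g\rangle-\|W\widehat g\|^2}\alpha=\frac{\|Wg\|^2-\|W\xi\|^2}\alpha.$$
On $\mathcal G$ we have $\|W\xi\|^2\le\tau^2\|W\|_F^2\le4R^3\omega^2$. Moreover, $\|Pg\|^2\le2\|Wg\|^2+2\|P(g-Wg)\|^2$. Hence
$$\langle g,v_1\rangle-\frac\alpha{16}\|v_1\|^2\ge\frac{\|Pg\|^2}{2\alpha}-\frac{\|P(g-Wg)\|^2+4R^3\omega^2}\alpha.\tag{9}$$

**The matching direction.** For $A\in\mathcal A_b$, the decomposition in Lemma A.1 gives
$$(I-A)\theta=\sum c_{S,h}w_{S,h},\qquad\sum c_{S,h}\|w_{S,h}\|^2=2\phi(A).$$
By Cauchy–Schwarz and (6), on $\mathcal G$,
$$|\langle\xi,(I-A)\theta\rangle|\le\tau\sqrt{2N_J\,\phi(A)}\le\frac\alpha8\phi(A)+\frac{24\omega^2}\alpha.$$
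Let $v_2=(\widehat A-I)\theta$. Apply this bound to $\widehat A$ and to $P$, and use the optimality of $\widehat A$ in (2):
$$\langle g,v_2\rangle-\frac\alpha8\phi(\widehat A)\ge\langle g,(P-I)\theta\rangle-\frac{3\alpha}8\phi(P)-\frac{48\omega^2}\alpha\ge\Phi-\frac{48\omega^2}\alpha.$$
Since $0\preceq I-\widehat A\preceq2I$, we have $\|v_2\|^2\le2\phi(\widehat A)$. Thus
$$\langle g,v_2\rangle-\frac\alpha{16}\|v_2\|^2\ge\Phi-\frac{48\omega^2}\alpha.\tag{10}$$

**Contraction.** Let $v=v_1+v_2$, so that $\|v\|^2\le2\|v_1\|^2+2\|v_2\|^2$. Adding (9) and (10) and using (8),
$$\langle g,v\rangle-\frac\alpha{32}\|v\|^2\ge\mathcal E(\theta)-\mathcal E(\bar\theta)-\frac{\|P(g-Wg)\|^2+(4R^3+48)\omega^2}\alpha.$$
Since $R\ge32\kappa J^2$, we have $4J^2/R\le1/(8\kappa)$ and $22J^2R^{3/2}+48\le R^3$. By Lemma 3.5, the last fraction is at most
$$\frac{\|g\|^2}{8L}+\frac{5\Gamma\tau^2}\alpha.$$
Smoothness gives $\|g\|^2\le2L\,\mathcal E(\theta)$, and strong convexity gives $\tau^2\le\tau_0^2+2\tau_1^2\mathcal E(\theta)/\alpha$. As $40\Gamma\tau_1^2\le\alpha^2$, the fraction is at most $\mathcal E(\theta)/2+5\Gamma\tau_0^2/\alpha$.

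For $\eta=1/(16\kappa)$ we have $L\eta/2=\alpha/32$. Smoothness then shows that
$$\mathcal E(\theta^+)\le\mathcal E(\theta)-\eta\Big(\langle g,v\rangle-\frac\alpha{32}\|v\|^2\Big)\le\Big(1-\frac\eta2\Big)\mathcal E(\theta)+\eta\Big(\mathcal E(\bar\theta)+\frac{5\Gamma\tau_0^2}\alpha\Big).$$
Iterating $T$ times and taking the infimum over $\bar\theta$ completes the proof. ∎

## Appendix D. Proofs for the examples

**Proof of Corollary 4.1.** Let $\Lambda=\log(np)$ and $\delta=(np)^{-c-3}$. Then $Q=O(\kappa^2\Lambda^4)$ and $\Gamma=O(\kappa^3\Lambda^7\sqrt{sp})$. The condition on $n$ ensures that $Q\le n$, $m\ge n/(2Q)$, and $m\ge\log(2/\delta)$.

For a unit vector $u$, the variable $(u^\top x_i)(y_i-x_i^\top\theta)$ is a product of two subgaussian variables. Its subexponential norm is at most $K_0\sqrt L\,(\sigma+K_0\sqrt L\|\theta-\theta^*\|)$. By Bernstein's inequality, an average of $m\ge\log(2/\delta)$ i.i.d. variables of subexponential norm $\nu$ is within $O(\nu\sqrt{\log(2/\delta)/m})$ of its mean, with probability at least $1-\delta$ (Vershynin, 2018, Lemma 2.7.7 and Corollary 2.8.3). So Definition 3.1 holds with
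$$\tau_0^2=O(L\sigma^2\kappa^2\Lambda^5/n),\qquad\tau_1^2=O(L^2\kappa^2\Lambda^5/n).$$
For large $C$ we then have $40\Gamma\tau_1^2\le\alpha^2$, and $Qp^3\delta\le(np)^{-c}$. Now apply Theorem 3.2 together with
$$\tfrac\alpha2\|\theta-\theta^*\|^2\le\mathcal E(\theta)\le\tfrac L2\|\theta-\theta^*\|^2.\qquad∎$$

The remaining proofs use *Gaussian splitting*. Given $y\sim N(\theta,\sigma^2I)$, append $N-1$ independent $N(0,\sigma^2I)$ vectors. Mix the $N$ vectors by an orthogonal matrix with first column $\mathbf 1/\sqrt N$. The results are $N$ independent $N(\theta/\sqrt N,\sigma^2I)$ vectors.

**Proof of Corollary 4.2.** Use the loss $\frac12\|\theta-Z\|^2$, so that $\alpha=L=1$, and take $T=\lceil32\log p\rceil$. Then $Q=O(\log^4p)$ and $\Gamma=O(\sqrt{sp}\log^7p)$.

Split and rescale $y$ to obtain $Q+1$ independent $N(\theta^*,(Q+1)\sigma^2I)$ vectors. Use one as $\theta^0$ and the others as batches of size one. Definition 3.1 holds with
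$$\delta=\frac{p^{-c-3}}{2Q},\qquad\tau_0^2=2(Q+1)\sigma^2\log(2/\delta),\qquad\tau_1=0.$$
With probability at least $1-p^{-c}/2$, we also have $\|\theta^0-\theta^*\|^2=O(Q\sigma^2p)$. Since $e^{-T/32}\le1/p$, the claim follows from Theorem 3.2. ∎

## Appendix E. Proof of Theorem 3.4

We use Gaussian splitting and the following noise-completion step, both of which are standard in average-case reductions (Brennan et al., 2018; Brennan and Bresler, 2020). We also use partial traces, which Hopkins et al. (2016) applied to tensor PCA. Call an array *white* if its entries are i.i.d. $N(0,1)$.

**Lemma E.1.** *Let $Y=\lambda\Theta+\Xi$ be a matrix with $\Xi$ white, and let $H$ be a known matrix with $\|H\|_{\rm op}\le\lambda$. Without knowing $\Theta$, one can generate from $Y$ a sample of $H\Theta+\Xi'$ with $\Xi'$ white.*

*Proof.* Output $HY/\lambda+(I-HH^\top/\lambda^2)^{1/2}\Xi''$ for an independent white matrix $\Xi''$. The columns of the noise are independent Gaussian vectors with covariance $I$. ∎

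**Hard parameters.** Fix an even $k$ with $2/(k-1)<\min(\beta,\varepsilon)$, and set
$$d=\lfloor(p/s)^{1/(k-1)}\rfloor,\qquad B=d^k,\qquad M=\Big\lfloor\frac s{4kd}\Big\rfloor,\qquad\lambda_1^2=d^{k/2-1},\qquad\lambda_2^2=d^{k-1}.$$
Every large integer $d$ arises from some $p$, and both $p$ and $n$ are polynomial in $d$. As $p\to\infty$,
$$MB\le p,\qquad M/d\to\infty,\qquad M\lambda_1^2\asymp d^{-3/2}\sqrt{sp}\gg p^{-\varepsilon}\sqrt{sp}.\tag{11}$$

For $a_1,\dots,a_M\in\{\pm d^{-1/2}\}^d$, let $v_j\in\mathbb R^B$ be the unit vector $a_j^{\otimes k}$, listed in lexicographic order. Put
$$\theta^*=\rho\,(v_1,\dots,v_M,0,\dots,0)\in\mathbb R^p.$$
In part (a) take $\rho^2=\min\{1/M,\ \lambda_1^2/(6n)\}$, so that $\|\theta^*\|\le1$. In part (b) take $\rho=\lambda_1$.

We check that $z(\theta^*)\le s$. View one block as the leaves of a $d$-ary tree of height $k$. At each height the nodes spell at most two words, which differ by sign. Mark the leftmost node spelling each word at each positive height. There are at most $2k$ marked nodes, and the parent of a marked node is marked.

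The unmarked children of marked nodes partition the block. Each is a single entry or a copy of an earlier node. Hence a block needs at most $2kd$ phrases. The final zeros need at most two, so $z(\theta^*)\le2kdM+2\le s$ for large $p$.

Suppose that an estimator as in (a) or (b) exists. By (11), for large $p$ and every such $\theta^*$ it achieves
$$\|\widehat\theta-\theta^*\|^2\le M\rho^2/16\tag{12}$$
with probability at least $1/2$. We use it to build a test for tensor PCA of order $K=2k$ with $\lambda^2=3\lambda_2^2=3d^{K/2-1}$.

**Preparing the instance.** We describe the distributions under the planted hypothesis, with spike $a$ and $v=a^{\otimes k}$. Split the input into three independent tensors $Y_1,Y_2,Y_3$. Viewed as $B\times B$ matrices, each is $\lambda_2vv^\top$ plus white noise. Define $Y_1'\in\mathbb R^B$ by
$$(Y_1')_{i_1,\dots,i_k}=d^{-k/4}\sum_{j_1,\dots,j_{k/2}}(Y_1)_{i_1,\dots,i_k,\,j_1,j_1,\dots,j_{k/2},j_{k/2}}.$$
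Each sum involves $d^{k/2}$ entries, and different sums involve disjoint entries. Since $\|a\|=1$, the vector $Y_1'$ is $\lambda_1v$ plus white noise.

Choose a uniform index $j^*\in\{1,\dots,M\}$. Draw $a_j$ independently and uniformly for $j\ne j^*$, and let $a_{j^*}$ be the unknown $a$.

**Simulating the data in (b).** Use $Y_1'$ as block $j^*$ of the observation, and sample all other coordinates directly. The result has law $N(\theta^*,I)$.

**Simulating the data in (a).** Draw a white vector $y^0\in\mathbb R^n$ and a white matrix $G\in\mathbb R^{n\times B}$. Let $t=1-\sqrt{1-3\rho^2}\le3\rho^2$.

With probability $1-o(1)$, we have $\|y^0\|^2\le2n$ and $\|G\|_{\rm op}\le2(\sqrt n+\sqrt B)$. On this event, for large $p$,
$$\sqrt3\,\rho\|y^0\|\le\lambda_1,\qquad t\|G\|_{\rm op}\le6\rho\lambda_1+6\sqrt B/M\le\lambda_2.$$
The last inequality uses $\lambda_1=o(\lambda_2)$, $\lambda_2=\sqrt{B/d}$, and (11). If the event fails, the test reports "null".

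Apply Lemma E.1 to $(Y_1')^\top$ with $H=\sqrt3\rho\,y^0$, and to $Y_2$ with $H=-tG$. Add the two outputs to $G$ and divide by $\sqrt3$. This gives
$$X=\rho\,y^0v^\top+\frac{G(I-tvv^\top)+\Xi_1+\Xi_2}{\sqrt3}.$$
Up to total variation distance $o(1)$, the arrays $y^0,G,\Xi_1,\Xi_2$ here are independent and white. Since $2t-t^2=3\rho^2$, the rows of the second term have covariance $I-\rho^2vv^\top$.

Consequently the pairs $(X_i,y_i^0)$ are i.i.d. and jointly Gaussian, with
$$X_i\sim N(0,I),\qquad\operatorname{Var}(y_i^0)=1,\qquad\operatorname{Cov}(X_i,y_i^0)=\rho v.$$
Equivalently, $y_i^0=\rho\,v^\top X_i+e_i^0$, where $e_i^0\sim N(0,1-\rho^2)$ is independent of $X_i$.

Use $X_i$ as block $j^*$ of the covariate $x_i$, and draw its other coordinates as independent standard Gaussians. To form $y_i$, add to $y_i^0$ the known contributions of the other blocks and an independent $N(0,\rho^2)$ variable. These samples follow the model in (a), up to total variation distance $o(1)$.

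**The test.** Run the estimator, and let $\widehat v$ be block $j^*$ of $\widehat\theta$ scaled to unit norm. If that block is zero, take any unit vector. Report "planted" if $\widehat v^\top Y_3\widehat v\ge\lambda_2/2$.

Under the null hypothesis, $Y_3$ is white and independent of $\widehat v$. The statistic is $N(0,1)$, so the test reports "planted" with probability $o(1)$.

Under the planted hypothesis, consider the exact model that we have simulated. There, $j^*$ is independent of $(\theta^*,\widehat\theta)$. When (12) holds, at least three quarters of the $M$ blocks have squared error at most $\rho^2/4$. If $j^*$ is such a block, then $\langle\widehat v,v\rangle^2\ge3/4$. The statistic equals $\lambda_2\langle\widehat v,v\rangle^2$ plus an independent $N(0,1)$ variable, so the test reports "planted" with probability at least $3/8-o(1)$.

The test runs in time polynomial in $d$ and has advantage at least $3/8-o(1)$. This contradicts Conjecture 3.3. ∎
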